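# ACCELERATION OF CROMBEZ'S NON-MONOTONE PARALLEL ITERATION ON ROUND SETS AND ON PAIRS OF SMOOTH SETS

Claude

*Autonomous unpublished manuscript*

Crombez's parallel projection algorithm periodically spends a fraction $\alpha<1$ of its recent progress on one long step. We determine what $\alpha$ does to the speed of convergence when the sets only touch. For finitely many round (smooth and strongly convex) sets in $\mathbb R^m$ with a single common point, the error after $k$ steps is asymptotically at most a constant times $\sqrt{(1-\alpha)/k}$. Using $\alpha=p/(p+3)$ for the $p$-th long step improves this to $O(1/k)$, from every starting point. Both orders are attained. For two smooth convex sets, and a starting point in one of them close enough to their intersection, the excluded value $\alpha=1$ does better still. If the sets are round and tangent, the iterates that are not endpoints of long steps converge geometrically. If the intersection has interior, the algorithm stops after a number of steps linear in the condition number.

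*Keywords:* convex feasibility problems, parallel projections, long steps, tangent sets, acceleration

*AMS Subject Classification:* 90C25, 65K05, 65B99, 47H09

## 1. INTRODUCTION

Let $C_1,\dots,C_n$ be closed convex sets in $\mathbb R^m$, with projections $P_j$, distance functions $d_j$ and nonempty intersection $C^*$. Parallel projection methods look for a point of $C^*$ by iterating

$$x_{k+1}=x_k+\frac{\lambda_{k+1}}{n}\sum_{j=1}^n(P_jx_k-x_k). \tag{1}$$

They are the gradient methods for $f=\sum_j d_j^2$, and they differ only in the coefficients $\lambda_{k+1}$. Pierra [15] proposed an extrapolated coefficient under which each step decreases the squared distance to every point of $C^*$ by at least the squared step length. Crombez [6] adds up these guaranteed decreases over $N-1$ steps and gives a fraction $\alpha\in(0,1)$ of the total back in one long step. His purpose is to escape from narrow corridors between the sets, wherever the iteration starts.

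Convergence is proved in [6] without a rate, and the role of $\alpha$ is left unclear. The decrease guaranteed by the proof is proportional to $1-\alpha$, yet the successful experiments use $\alpha=0.9$. We therefore ask what happens when $\alpha$ tends to $1$, or equals $1$. We concentrate on corridors that close up because the sets only touch.

For such problems, rates are usually derived from an error bound

$$d(x,C^*)\le c_0\,\big(\max_j d_j(x)\big)^{\theta}\quad\text{on bounded sets},\qquad 0<\theta<1. \tag{2}$$

Touching balls have $\theta=1/2$. Under (2), the classical projection methods give $d(x_k,C^*)=O(k^{-\theta/(2-2\theta)})$ [4, 5], which is $O(k^{-1/2})$ for $\theta=1/2$. Restarting the silver stepsizes [1], which are optimal among predetermined stepsizes for general smooth convex functions [12], raises the exponent $1/2$ to about $0.636$. Nesterov's method with restarts gives $O(k^{-\theta/(1-\theta)})$ [16], but it uses a momentum vector and is not of the form (1).

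We show that the single number stored by Crombez's algorithm can do the work of that vector. Between two nearly parallel walls, a long step that overshoots by $L$ is followed by a return of about $L$ plus the width of the corridor. This return pays for the next overshoot. The overshoots thus accumulate like a velocity, with $1-\alpha$ as friction. We prove the following.

* For any number of round sets (Section 2.1) with a single common point, the choice $\alpha_p=p/(p+3)$, familiar from Nesterov's method [17], gives the error $O(1/k)$. The asymptotic constant does not depend on the starting point, and nothing is assumed about the mutual position of the normals. A constant $\alpha<1$ gives the order $\sqrt{(1-\alpha)/k}$. Both orders are attained by two tangent round sets.
* Consider two $r$-smooth sets, a starting point in one of them within distance $r$ of $C^*$, and $\alpha=1$. Apart from the endpoints of the long steps, the iterates have error $O(k^{-\theta/(1-2\theta)})$ if $\theta<1/2$, and geometrically decreasing error if $\theta=1/2$. This improves on the momentum bound above. If $C^*$ contains a ball of radius $\rho$ centred at distance $\kappa\rho$ from the starting point, the algorithm stops within $N(3\kappa+2)$ steps.

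We know of no published method of the form (1) with these guarantees. The closest results are the following. Geometric convergence for special tangent pairs, in which one set is affine, is known for the Douglas–Rachford method [3] and for the circumcentered-reflection method [2]. Relaxed alternating projections, tuned to the angle between the sets, are locally accelerated at regular intersections [8]. Gradient steps interlaced with Polyak steps converge locally at a nearly geometric rate under fourth-order growth [7]; this needs higher derivatives, which our $f$ in general lacks. Outside the family (1) faster methods exist: those of [13] use gauges about known interior points and converge geometrically on round sets.

Section 2 states the algorithm and an identity on which all proofs rest. Section 3 treats any number of round sets, and Section 4 treats two sets. Section 5 contains examples.

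## 2. THE ALGORITHM AND ITS BALANCE OF DISTANCES

**2.1.** Let $B(x,r)$ denote a closed ball. A closed convex set $C$ is *$r$-smooth* if $B(q-r\nu,r)\subset C$ for every boundary point $q$ and every outer unit normal $\nu$ at $q$. It is *round* if it is $r$-smooth for some $r>0$ and, for some $R$, also $C\subset B(q-R\nu,R)$ for all such $q,\nu$. Balls and ellipsoids are round. Half-spaces are $r$-smooth for every $r$. For finitely many sets we use common values of $r$ and $R$.

**Lemma 1.** Let $q,q'$ be boundary points of an $r$-smooth set $C$, with outer unit normals $\nu,\nu'$. Then

$$|\nu-\nu'|\le |q-q'|/r,\qquad 0\le\langle q-q',\nu\rangle\le |q-q'|^2/r. \tag{3}$$

If $C$ is round, then

$$\langle q-x,\nu\rangle\ge |q-x|^2/(2R)\qquad(x\in C). \tag{4}$$

*Proof.* Since $q'-r\nu'+r\nu\in C$, we have $\langle q-q',\nu\rangle\ge \frac r2|\nu-\nu'|^2$. Adding the symmetric inequality gives $\langle q-q',\nu-\nu'\rangle\ge r|\nu-\nu'|^2$, and hence the first part of (3). The second follows from $\langle q-q',\nu\rangle\le\langle q-q',\nu-\nu'\rangle$. Expanding $|x-q+R\nu|^2\le R^2$ gives (4). □

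**2.2.** For $x_k\notin C^*$ put

$$q_{kj}=P_jx_k,\qquad g_k=\sum_j(x_k-q_{kj}),\qquad s_k=\frac{\sum_j d_j(x_k)^2}{|g_k|},\qquad w_k=x_k-s_k\frac{g_k}{|g_k|}.$$

Here $g_k\ne0$, because $\langle g_k,x_k-v\rangle\ge\sum_jd_j(x_k)^2$ for $v\in C^*$. The point $w_k$ is Pierra's update.

**Algorithm.** Fix an integer $N\ge3$ and numbers $\alpha_p\in[0,1]$. For $p\ge0$, *cycle $p$* consists of the steps $k=pN,\dots,pN+N-1$. Stop if $x_k\in C^*$. Otherwise set $x_{k+1}=x_k-t_kg_k/|g_k|$, with $t_k$ chosen as follows.

(i) In the first $N-1$ steps of the cycle (the *ordinary* steps), $t_k=s_k$.

(ii) In the last step (the *long* step), $t_k=s_k+L_p$, where

$$L_p=\sqrt{s_k^2+\alpha_pM_p},\qquad M_p=\sum_{i=pN}^{pN+N-2}s_i^2.$$

For constant $\alpha_p=\alpha\in(0,1)$ this is the algorithm of [6]. There the first long step has an arbitrary index $J>N$, and our $x_0$ is the iterate with index $J+1-N$. We write

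$$y_p=x_{pN},\qquad\beta_p=1-\alpha_p,$$

and call the finite or infinite sequence of iterates a *run*.

**2.3.** Put $\mu_{kj}=t_kd_j(x_k)/|g_k|$ and $\mu_k=\sum_j\mu_{kj}$. If $d_j(x_k)>0$, then $\nu_{kj}=(x_k-q_{kj})/d_j(x_k)$ is an outer unit normal of $C_j$ at $q_{kj}$. Expressions containing $\nu_{kj}$ always refer to such $j$. We have

$$x_{k+1}=x_k-\sum_j\mu_{kj}\nu_{kj}.$$

From this and $|g_k|^2\le n\sum_jd_j(x_k)^2$ we get

$$\mu_k\ge t_k\ge s_k,\qquad d_j(x_k)\le n\mu_{kj},\qquad d_j(x_k)\le\sqrt n\,s_k. \tag{5}$$

For $v\in\mathbb R^m$ let

$$h_k(v)=2\sum_j\mu_{kj}\langle q_{kj}-v,\nu_{kj}\rangle .$$

This is nonnegative for $v\in C^*$, and dropping it from (6) below gives inequality (16) of [6]. We keep it, and we shall also use points $v$ outside $C^*$.

**Lemma 2.** For every $v\in\mathbb R^m$, as long as the iterates are defined,

$$|y_{p+1}-v|^2=|y_p-v|^2-\beta_pM_p-\sum_{k=pN}^{pN+N-1}h_k(v), \tag{6}$$

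$$|x_k-v|^2\le|y_p-v|^2-\sum_{i=pN}^{k-1}h_i(v)\qquad(k\ge pN). \tag{7}$$

*Proof.* Since $\sum_j\mu_{kj}d_j(x_k)=t_ks_k$, expanding the square gives

$$|x_{k+1}-v|^2=|x_k-v|^2+t_k(t_k-2s_k)-h_k(v). \tag{8}$$

The middle term is $-s_k^2$ in an ordinary step and $L_p^2-s_k^2=\alpha_pM_p$ in a long step. Summation gives both claims. □

**Lemma 3.** (a) If $\sum_p\beta_p=\infty$, every infinite run converges to a point of $C^*$.

(b) If $B(z,\rho)\subset C^*$ and $\kappa=|x_0-z|/\rho$, then

$$\sum_{k\ge pN}\mu_k\le2\kappa\, d(y_p,C^*),\qquad d(x_k,C^*)\le\kappa\max_jd_j(x_k). \tag{9}$$

*Proof.* (a) By (6), $(y_p)$ is bounded and $\liminf M_p=0$. By (5), $d_j(y_p)^2\le nM_p$. So $(y_p)$ has a cluster point in $C^*$, and by (7) the whole run converges to it.

(b) Put $\Delta=\kappa\rho$. By (7), all iterates lie in $B(z,\Delta)$. Suppose $d=d(y_p,C^*)>0$, and put $\tau=d/\Delta\le1$ and $v=(1-\tau)P_{C^*}y_p+\tau z$. Then $|y_p-v|\le2d$ and $B(v,\tau\rho)\subset C^*$, so $h_k(v)\ge2\tau\rho\mu_k$. Now (7) gives the first inequality.

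The second is classical [10]. If $\gamma=\max_jd_j(x_k)>0$, the point $(\rho x_k+\gamma z)/(\rho+\gamma)$ is a convex combination of $q_{kj}$ and $z+\rho(x_k-q_{kj})/\gamma$. It therefore lies in every $C_j$, and it is within $\kappa\gamma$ of $x_k$. □

## 3. SPEED OF CONVERGENCE FOR ROUND SETS

In this section all sets are round, and we assume that

$$\beta_p\ \text{is nonincreasing},\qquad p\beta_p\ \text{is nondecreasing},\qquad 3\le\lim_{p\to\infty} p\beta_p\le\infty. \tag{S}$$

This covers every constant $\alpha<1$ as well as $\alpha_p=p/(p+3)$.

Consider an infinite run. By Lemma 3 it converges to a point of $C^*$, which we take as the origin. Sets containing $0$ in their interior have no effect on steps taken near $0$, and we disregard them. For each remaining set let $\nu_j$ be the outer unit normal at $0$. If $Y=|y_p|$ is small, then (7) and (3) give

$$|q_{kj}|\le|x_k|\le Y,\qquad|\nu_{kj}-\nu_j|\le Y/r\qquad(k\ge pN). \tag{10}$$

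The corridor is described by the cone

$$\mathcal T=\{x:\langle x,\nu_j\rangle\le0\text{ for all }j\}.$$

The letters $c$ and $K$ denote positive constants that may change from line to line and depend only on the sets and on $N$. The argument has four parts. In the first three, $C^*=\{0\}$.

(i) There are $\delta,\eta\in(0,1)$, depending only on the sets and on $N$, with the following property. If $Y=|y_p|\le\delta$ and $d(y_p,\mathcal T)\le\delta Y$, then $|y_{p+T}|^2\le(1-\eta)Y^2$ for some integer $T$ with $1\le T\le K(1/Y+\beta_p/Y^2)$.

(ii) If $Y=|y_p|\le\delta$ and $d(y_p,\mathcal T)>\delta Y$, then $|y_{p+1}|^2\le\big(1-\min\{\tfrac9{10}\beta_p,\,cY\}\big)Y^2$.

(iii) $\limsup_p\, p|y_p|^2/\beta_p\le K$.

(iv) If $C^*$ has more than one point and $\beta_p\to0$, no infinite run exists.

**Proof of (i).**

Let $I$ be the set of indices $j$ for which $\langle\cdot,\nu_j\rangle$ vanishes on $\mathcal T$, and let $I'$ be the set of the other indices. Adding suitable points of $\mathcal T$, we find $a\in\mathcal T$ with $\langle a,\nu_j\rangle\le-1$ for all $j\in I'$. The set $I$ is not empty, since otherwise small positive multiples of $a$ would lie in $C^*$, by smoothness.

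Let $Z$ be the span of the $\nu_j$ with $j\in I$, so that $\mathcal T\perp Z$. Suppose that $z\in Z$ and $\langle z,\nu_j\rangle\le0$ for all $j\in I$. Then $z+\tau a\in\mathcal T$ for large $\tau$, which forces $z=0$. By compactness,

$$\max_{j\in I}\langle x,\nu_j\rangle\ge c\,|P_Zx|\qquad(x\in\mathbb R^m). \tag{11}$$

In the rest of this part, $c$ and $K$ do not depend on $\delta$, and $\delta$ is taken sufficiently small.

*Step 1: reduction to a bound on time.* Call an index $k\ge pN$ *early* if $\sum_{i=pN}^{k-1}\mu_i\le\delta^2$. Let $v_0=P_{\mathcal T}y_p$, so that $(1-\delta)Y\le|v_0|\le Y$. From $\langle q_{kj},\nu_{kj}\rangle\ge0$, $\langle v_0,\nu_j\rangle\le0$ and (10) we obtain

$$\langle q_{kj}-v_0,\nu_{kj}\rangle\ge-Y^2/r.$$

For early $k$, (7) therefore gives $|x_k-v_0|^2\le(1+2/r)\delta^2Y^2$. The same displayed inequality gives $d_j(x_k)\le|x_k-v_0|+Y^2/r$. As $Y\le\delta$, for early $k$ and all $j$ we have

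$$|x_k-v_0|\le K\delta Y,\qquad|q_{kj}-v_0|\le K\delta Y,\qquad|q_{kj}|\ge Y/2. \tag{12}$$

By (4), $h_k(0)\ge\mu_kY^2/(4R)$ for early $k$.

If the $\mu_k$ of cycles $p,\dots,p+T-1$ have sum greater than $\delta^2$, so do the early ones among them. In that case (6) gives $|y_{p+T}|^2\le(1-\eta)Y^2$ with $\eta=\delta^2/(4R)$. Since $1/Y\ge1$, it now suffices to assume

$$\sum_{k=pN}^{(p+T)N-1}\mu_k\le\delta^2 \tag{13}$$

and to prove $T\le K(1/Y+\beta_p/Y^2)$. Under (13), all steps of these cycles are early.

*Step 2: the sets indexed by $I'$ contribute little.* Let $\sigma_l$ and $\sigma_l'$ be the sums of the $\mu_{kj}$ over the steps of cycle $l$, with $j\in I$ and $j\in I'$ respectively. By (10) and (13),

$$2|a|Y\ge\langle y_{p+T}-y_p,a\rangle=-\sum_{k,j}\mu_{kj}\langle\nu_{kj},a\rangle\ge\sum_{l=p}^{p+T-1}\sigma_l'-\delta^2|a|Y/r .$$

Hence

$$\sum_{l=p}^{p+T-1}\sigma'_l\le KY. \tag{14}$$

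*Step 3: the oscillation across the corridor grows.* Put $\zeta_l=|P_Zy_l|$. We claim that for $p\le l<p+T$,

$$\zeta_{l+1}\ge\zeta_l+cY^2-K\sigma_l'-K\beta_p\sigma_l. \tag{15}$$

Fix $l$ and let $v=y_l-P_Zy_l$. Since $v_0\perp Z$, we have $|v-v_0|\le|y_l-v_0|\le K\delta Y$. For $k$ in cycle $l$ and $j\in I$,

$$\langle v-q_{kj},\nu_{kj}\rangle=-\langle q_{kj},\nu_j\rangle+\langle v-q_{kj},\nu_{kj}-\nu_j\rangle .$$

By Lemma 1, (10) and (12), the first term on the right lies between $Y^2/(8R)$ and $Y^2/r$, while the second has modulus at most $K\delta Y^2$. Consequently all terms of

$$A=2\sum_{k\text{ in cycle }l}\ \sum_{j\in I}\mu_{kj}\langle v-q_{kj},\nu_{kj}\rangle$$

are nonnegative, and $cY^2\sigma_l\le A\le KY^2\sigma_l$. Moreover (5), (11), (4) and (12) give

$$n\sigma_l\ge\max_{j\in I}d_j(y_l)\ge\max_{j\in I}\langle y_l-P_jy_l,\nu_j\rangle\ge c\zeta_l+Y^2/(8R).$$

Thus $A\ge cY^2(\zeta_l+Y^2)$ and $\zeta_l^2+A\le K\sigma_l^2$. The number $\chi=\sqrt{\zeta_l^2+A/2}$ therefore satisfies

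$$\zeta_l+cY^2\le\chi\le K\sigma_l. \tag{16}$$

Let $\omega$ be the largest of the distances $|x_k-v|$ for $lN\le k\le(l+1)N$. The steps of cycle $l$ have length at most $2\omega$. So $M_l\le4N\omega^2$ and, by (5), $|v-q_{kj}|\le K\omega$. Applying (7) with this $v$ gives $\omega^2\le\zeta_l^2+A+K\omega\sigma_l'$, whence

$$\omega\le K(\chi+\sigma'_l).$$

Applying (6) with the same $v$, and using $\beta_l\le\beta_p$, gives

$$|y_{l+1}-v|^2\ge\zeta_l^2+A-K\omega\sigma_l'-4N\beta_p\omega^2 .$$

The component of $y_{l+1}-v$ in $Z$ has norm $\zeta_{l+1}$. Its component in $Z^\perp$ equals that of $y_{l+1}-y_l$, which by (10) has norm at most $\sigma_l'+Y\sigma_l/r$. Since $\sigma_l\le\delta^2$, the square of this bound is at most $2(\sigma_l')^2+A/2$. Combining these estimates,

$$\zeta_{l+1}^2\ge\chi^2-K\sigma_l'(\chi+\sigma_l')-K\beta_p\chi^2 .$$

This implies $\zeta_{l+1}\ge\chi-X$, where $X=K\sigma_l'+K\beta_p\chi$ with a larger $K\ge1$. Indeed, there is nothing to prove if $X\ge\chi$. Otherwise $\sigma'_l<\chi$, and $\zeta_{l+1}^2\ge\chi(\chi-X)\ge(\chi-X)^2$. Together with (16), this proves (15).

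Finally we sum (15) over $l$ and use $\zeta_{p+T}\le Y$, (13) and (14). The result is $cTY^2\le K(Y+\beta_p)$, as required. From now on $\delta$ and $\eta$ are fixed.

**Proof of (ii).**

Hoffman's error bound [11] for the polyhedral cone $\mathcal T$ states that $d(x,\mathcal T)\le K\max_j\max\{\langle x,\nu_j\rangle,0\}$. The right side is at most $K\max_jd_j(x)$. For $k=pN$, the hypothesis and (5) thus give $\mu_k\ge cY$. Put

$$\pi_j=\frac{\mu_{kj}}{\mu_k}=\frac{d_j(y_p)}{\sum_i d_i(y_p)},\qquad \bar q=\sum_j\pi_j|q_{kj}|.$$

If $\bar q\ge Y/20$, then (4) gives $h_k(0)\ge\mu_k\bar q^{\,2}/R\ge cY^3$. If $\bar q<Y/20$, then $|g_k|\le\sum_jd_j(y_p)$ gives

$$s_k\ge\sum_j\pi_jd_j(y_p)\ge Y-\bar q>\tfrac{19}{20}Y,$$

and so $M_p\ge\frac9{10}Y^2$. In both cases the claim follows from (6) with $v=0$.

**Proof of (iii).**

Put $F_p=p|y_p|^2/\beta_p$. As $p\beta_p$ is nondecreasing,

$$\frac{F_{p+T}}{F_p}\le\Big(1+\frac Tp\Big)^2\frac{|y_{p+T}|^2}{|y_p|^2}. \tag{17}$$

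In particular $F_{p+T}\le4F_p$ for $0\le T\le p$.

Take $p$ so large that $Y=|y_p|\le\delta$ and $p\beta_p\ge5/2$. Suppose that $F_p\ge\Gamma$, where $\Gamma$ is a large constant depending only on the sets and on $N$. Then $1/Y\le p/\sqrt\Gamma$ and $\beta_p/Y^2\le p/\Gamma$.

In the situation of (i), $T/p$ is so small that $T\le p$ and $1-\eta\le(1+T/p)^{-9/4}$. In the situation of (ii), we take $T=1$, and the factor there is at most $1-9/(4p)\le(1+1/p)^{-9/4}$. In either case (17) gives

$$(p+T)^{1/4}F_{p+T}\le p^{1/4}F_p,\qquad1\le T\le p. \tag{18}$$

Form a chain of indices by passing from $p$ to this $p+T$ when $F_p\ge\Gamma$, and to $p+1$ otherwise. By (18), the chain reaches an index with $F_p<\Gamma$. From then on $F\le4\Gamma$ on the chain, and $F\le16\Gamma$ at the indices in between.

**Proof of (iv).**

The argument follows the termination proof of Motzkin and Schoenberg for reflections [14]; see also [9]. Round sets are strictly convex, so the midpoint of two points of $C^*$ is an interior point of $C^*$. Let $p$ be large and $Y=|y_p|>0$. By (9), $\sum_{k\ge pN}\mu_k\le2\kappa Y$. Hence $\sum_{l\ge p}M_l\le4\kappa^2Y^2$ by (5). By (3), $h_k(0)\le2\mu_kY^2/r$. Summing (6) with $v=0$ over all cycles from $p$ on gives

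$$Y^2\le4\kappa^2\beta_pY^2+4\kappa Y^3/r,$$

which is false for large $p$. □

We have proved the following.

**Theorem 1.** Let $C_1,\dots,C_n\subset\mathbb R^m$ be round sets with nonempty intersection, and assume (S).

(a) If $C^*=\{x^*\}$, there is a constant $K$, depending only on the sets and on $N$, such that every infinite run satisfies

$$\limsup_{p\to\infty}\ \frac{p}{1-\alpha_p}\ \sup_{k\ge pN}|x_k-x^*|^2\le K .$$

(b) If $C^*$ has more than one point and $\alpha_p\to1$, every run is finite.

In particular, for $\alpha_p=p/(p+3)$, every run either stops at a point of $C^*$ or converges to such a point with error $O(1/k)$.

## 4. THE CASE OF TWO SMOOTH SETS

**4.1.** In this section $n=2$, both sets are $r$-smooth, and

$$x_0\in C_1\cup C_2,\qquad 0<D:=d(x_0,C^*)\le r. \tag{19}$$

If $x_k$ lies in exactly one of the sets, then $w_k$ is its projection onto the other, $s_k$ is its distance from the other, and $\mu_k=t_k$.

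We show by induction on the cycles that all iterates lie in $C_1\cup C_2$. Suppose that $y_p$ does. The ordinary steps of cycle $p$ are then alternating projections. Let $k$ be the index of the long step, and let $C_i$ be the set that does not contain $x_k$. Then

$$y_{p+1}=w_k-L_p\nu, \tag{20}$$

where $\nu$ is the outer unit normal of $C_i$ at $w_k$. Apply (8) to the ordinary steps and to the passage from $x_k$ to $w_k$. For $v\in C^*$ this gives $L_p^2\le M_p+s_k^2\le|y_p-v|^2$. Hence

$$L_p\le d(y_p,C^*)\le D\le r. \tag{21}$$

By smoothness, the whole ball $B(y_{p+1},L_p)$ lies in $C_i$, which completes the induction.

This ball also yields the central estimate of the section. If $x_{k+1}=y_{p+1}$ and $x_{k+2}$ are not in $C^*$, then

$$L_p+s_{k+2}\le s_{k+1}\le L_p+s_k. \tag{22}$$

For the left inequality, $x_{k+2}$ lies outside $C_i$ at distance $s_{k+1}$ from the centre of the ball, so its distance from $C_i$ is at most $s_{k+1}-L_p$. For the right inequality, $x_k$ lies in the other set and $|x_{k+1}-x_k|=L_p+s_k$.

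**4.2.** We now show that the order in Theorem 1(a) is attained. Let both sets be round, let $C^*=\{0\}$, and assume (S). The normals at $0$ satisfy $\nu_2=-\nu_1$, since otherwise small positive multiples of $-\nu_1-\nu_2$ would lie in both sets. Let $\Pi$ be the projection onto $\nu_1^\perp$. Suppose that $x_0\in C_1\cup C_2$, $|x_0|\le r/8$ and $\Pi x_0\ne0$.

Write $x_k=w_k+s_k\nu$. By (3), $|\Pi\nu|\le|w_k|/r$ and $|\langle w_k,\nu_1\rangle|\le|w_k|^2/r$. Therefore

$$|w_k|\le|\Pi x_k|+(s_k+|w_k|)|w_k|/r .$$

Both $s_k$ and $|w_k|$ are at most $r/8$, so $|w_k|\le2|\Pi x_k|$. Since $t_k\le r/4$, it follows that

$$|\Pi x_{k+1}|\ge(1-2t_k/r)\,|\Pi x_k|\ge e^{-4t_k/r}\,|\Pi x_k|. \tag{23}$$

In particular the run is infinite.

If $q$ is a boundary point of one set and $C_i$ is the other, then $B(-r\nu_i,r)\subset C_i$ and (3) give

$$d_i(q)\le|\langle q,\nu_i\rangle|+|q|^2/(2r)\le2|q|^2/r.$$

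So $s_k\le K|y_p|^2$ for all steps of cycle $p$ except the first. For $p\ge1$ the first step has $s_{pN}\le L_{p-1}+K|y_{p-1}|^2$, by (22). As $\sqrt{\alpha_p}\le1-\beta_p/2$, the definition of $L_p$ gives

$$L_p\le(1-\beta_p/2)L_{p-1}+K|y_{p-1}|^2 .$$

Suppose that $|y_p|^2\le\varepsilon\beta_p/p$ for all large $p$. By (S), for large $p$ we have $|y_{p-1}|^2\le4\varepsilon\beta_p/p$ and $1/(p-1)\le\frac25\beta_p$. Thus

$$pL_p\le(1-\beta_p/10)\,(p-1)L_{p-1}+K\varepsilon\beta_p .$$

Since $\sum\beta_p=\infty$, this implies $\limsup pL_p\le K\varepsilon$. For large $p$, the total length of the steps of cycle $p$ is then at most $K\varepsilon/p$. By (23), $\liminf p^{K\varepsilon}|y_p|>0$. If $K\varepsilon<1/2$, this contradicts $|y_p|^2\le\varepsilon/p$. □

**Theorem 2.** Let two round sets meet in the single point $x^*$, and assume (S). Let $x_0$ lie in one of them, within distance $r/8$ of $x^*$ and off their common normal line. Then the run is infinite and

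$$\limsup_{p\to\infty}\frac{p}{1-\alpha_p}\,|y_p-x^*|^2\ge c,$$

where $c>0$ depends only on the sets and on $N$.

**4.3.** We return to two $r$-smooth sets with (19), and take $\alpha_p=1$ for all $p$. Let $b_p=x_{pN+1}$ be the point reached by the first step of cycle $p$, and put $\gamma_p=\max_jd_j(b_p)$. We consider only complete cycles, for which $\gamma_p=s_{pN+1}$.

*The residuals are summable.* Within a cycle the numbers $s_k$ do not increase, because the ordinary steps are alternating projections. By (22) it follows that $\gamma_{p+1}\le\gamma_p$. Since $\alpha_p=1$, we have $L_p\ge s_{pN}$. With $L_{-1}=0$, (22) therefore gives

$$L_p\ge s_{pN}\ge L_{p-1}+\gamma_p. \tag{24}$$

By (21), we conclude that

$$(p+1)\gamma_p\le\gamma_0+\dots+\gamma_p\le L_p\le D. \tag{25}$$

*The effect of an error bound.* Suppose that the run is infinite. Let $L_\infty=\lim L_p$ and $G_p=\sum_{l\ge p}\gamma_l$. For $v\in C^*$ we have $\langle w_k-v,\nu\rangle\ge0$ in (20), so

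$$|y_{p+1}-v|^2\le L_p^2+|w_k-v|^2\le L_p^2+|b_p-v|^2.$$

By (21) and (7), $L_\infty\le d(y_{p+1},C^*)$. Hence $L_\infty^2-L_p^2\le d(b_p,C^*)^2$, and (24) gives

$$G_{p+1}\le L_\infty-L_p\le\frac{d(b_p,C^*)^2}{2L_0}. \tag{26}$$

Assume now that (2) holds on bounded subsets of $C_1\cup C_2$, with $\theta\le1/2$. By (26), $G_p=\gamma_p+G_{p+1}$ is at most a constant times $\gamma_p^{2\theta}$. So there is $c_1>0$, depending also on $x_0$, with

$$G_{p+1}=G_p-\gamma_p\le G_p-c_1G_p^{1/(2\theta)} .$$

For $\theta=1/2$, this shows that $G_p$, and hence $\gamma_p$, tends to zero geometrically.

For $\theta<1/2$, put $\xi=(1-2\theta)/(2\theta)$. Convexity of $u\mapsto u^{-\xi}$ gives $G_{p+1}^{-\xi}\ge G_p^{-\xi}+c_1\xi$, so $G_p=O(p^{-1/\xi})$. Since $p\gamma_{2p}\le G_p$ and $(\gamma_p)$ is nonincreasing, $\gamma_p=O(p^{-1/(1-2\theta)})$.

In both cases (2) turns the bound on $\gamma_p$ into a bound on the distance to $C^*$.

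If the sets are round and $C^*=\{0\}$, then $\theta=1/2$ is admissible. Indeed, for $x\in C_1$, (4) gives $|x|^2/(2R)\le-\langle x,\nu_1\rangle=\langle x,\nu_2\rangle\le d_2(x)$, and the case $x\in C_2$ is symmetric.

*The effect of an interior point.* Let $B(z,\rho)\subset C^*$, $\kappa=|x_0-z|/\rho$ and $p=\lceil\kappa\rceil-1$. Suppose that $Q>p$ cycles have been completed. By (9), (24) and (25),

$$d(y_p,C^*)\le s_{pN}+\kappa\gamma_p\le2L_p .$$

By (24), the steps of cycle $p$ have total length at least $L_p$, and those of each later complete cycle have total length at least $2L_p$. The first inequality of (9) now gives

$$\big(2(Q-p)-1\big)L_p\le4\kappa L_p .$$

Hence $Q<3\kappa+\frac12$. □

The next theorem collects these three estimates.

**Theorem 3.** Let $C_1,C_2\subset\mathbb R^m$ be $r$-smooth with nonempty intersection, let $x_0$ satisfy (19), and let $\alpha_p=1$ for all $p$.

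(a) In every complete cycle $p$, the iterates $x_k$ with $pN<k<(p+1)N$ lie in one of the sets and within distance $D/(p+1)$ of the other.

(b) Suppose that the run is infinite and that (2) holds on bounded subsets of $C_1\cup C_2$, with $\theta\le1/2$. Let $k$ range over the indices not divisible by $N$. If $\theta<1/2$, then $d(x_k,C^*)=O(k^{-\theta/(1-2\theta)})$. If $\theta=1/2$, and in particular for two tangent round sets, $d(x_k,C^*)$ tends to zero geometrically. The constants may depend on $x_0$.

(c) If $B(z,\rho)\subset C^*$ and $\kappa=|x_0-z|/\rho$, the run reaches $C^*$ in at most $N(3\kappa+2)$ steps.

**Remark concerning the value $\alpha=1$.** In an infinite run of Theorem 3, (21) and (24) give $d(y_p,C^*)\ge L_0>0$ for all $p$. Such runs exist, because the proof of (23) did not use (S). The convergence theorem of [6] is therefore false for $\alpha=1$. Yet the same lower bound $L_0$ is what makes the remaining iterates fast in (26).

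Condition (19) can be arranged by one preliminary projection followed by sufficiently many ordinary steps, since these are alternating projections and converge. In the notation of [6], this means taking $J$ large.

## 5. EXAMPLES AND FINAL REMARKS

**Example 1.** The first experiment of [6] uses the twelve unit disks centred at $(\cos\frac{j\pi}{12},\sin\frac{j\pi}{12})$, $j=1,\dots,12$. With $\alpha_p=p/(p+3)$, Theorem 1 shows that the algorithm stops from every starting point.

Now add the disk with $j=0$. The intersection shrinks to the origin, and in the proof of (i) we have $I=\{0,12\}$ and $I'=\{1,\dots,11\}$. Every infinite run then has $\limsup k|x_k|\le K$, with the same $K$ for all starting points.

**Example 2.** In the plane let $C_1=\{\xi_2\ge\xi_1^4\}$ and $C_2=\{\xi_2\le0\}$, so that $\theta=1/4$. The bounds recalled in the introduction are $O(k^{-1/6})$ for alternating projections and $O(k^{-1/3})$ for restarted momentum. Under (19), Theorem 3(b) gives $O(k^{-1/2})$ along the indices not divisible by $N$.

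**Example 3.** For fixed $N$, the linear dependence on $\kappa$ in Theorem 3(c) cannot be improved. Take the two half-planes through the origin with outer normals $(\sin\psi,\pm\cos\psi)$, where $0<\psi<\pi/4$. Start at $x_0=(\cos\psi,\sin\psi)$. The ball with centre $(-1,0)$ and radius $\sin\psi$ lies in $C^*$, and it gives $1/\sin\psi\le\kappa\le2/\sin\psi$.

Here $s_0=\sin2\psi$. By (22) and induction, both $L_p$ and the sum of the $s_k$ over cycle $p$ are at most $(p+1)Ns_0$. So the first $Q$ cycles have total length at most $NQ(Q+1)\sin2\psi$. Each unit of length lowers the first coordinate by $\sin\psi$, and this coordinate is nonpositive on $C^*$. Stopping within $Q$ cycles therefore requires

$$Q(Q+1)\ge\frac1{2N\sin^2\psi}\ge\frac{\kappa^2}{8N}.$$

From the same starting point, Pierra's method never stops. It multiplies the error by $\cos2\psi$ at each step, and so needs of the order of $\kappa^2$ steps to halve it.

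We end with the limits of these results. The constant in Theorem 1 depends on the normals at the common point, through (11) and Hoffman's bound. The bounds in Theorem 3(a) and (c) are explicit and independent of the dimension. We have proved nothing about rates for sets with corners, or for $\alpha=1$ with three or more sets. Nor do we claim that non-monotone steps are necessary for these rates. The proofs use them only as a means of making the loss $\beta_pM_p$ in (6) small.
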